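# On combining pairwise separators into Decision Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision committees were proposed by Nock and Gascuel as a multiclass version of polynomial threshold functions. Two linearly separable classes always have a committee whose monomials have length 1. We construct three pairwise linearly separable subsets of $\{0,1\}^n$ for which every consistent committee, with arbitrary real votes, has a monomial of length $\Omega(n)$ and $2^{\Omega(n)}$ rules. Five classes suffice if they must partition the cube. For every fixed $c\ge3$, the same bounds hold for a sample with $c$ classes, any $c-1$ of which have a committee of length 1. These examples use exponentially large weights. When each pair of classes is separated by at most $2W$ literals with votes in $\{-1,0,1\}$, the worst-case length is $\Theta(\log W)$ for three classes. For $c$ classes it is $\min\{c,\sqrt W\}$, up to factors polylogarithmic in $c$ and $W$. Finally, any set of features that can replace the monomials for all pairwise separable three-class samples on a fine grid of dimension $d$ has $2^{\Omega(d)}$ elements.

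## 1 Introduction

A decision committee classifies by adding votes. Each rule pairs a monomial with a vector having one entry per class. The vectors of the rules satisfied by an example are summed, and the class with the largest total is chosen. Nock and Gascuel [NG95] introduced this formalism as a multiclass counterpart of polynomial threshold functions (Bruck [Bru90]). For constant $k$, they proved that the class $k$-DC of committees with monomials of length $\le k$ is *pac*-learnable, and that it properly contains the $k$-decision lists of Rivest [Riv87]. These results concern two classes, whereas their algorithm is run on problems with up to ten.

We ask how much of this expressive power carries over to several classes. Suppose that every pair of classes is separated by a 1-DC, that is, by a hyperplane. Such a sample is easy to fit, with one linear program per pair. How long and how numerous must the rules of a *single* committee be?

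It is classical that length 1, the linear machine of Nilsson [Nil65], may fail (Duda *et al.* [DHS01], Daniely *et al.* [DSS12]). To our knowledge, no lower bound growing with $n$ was known. The closest results concern the intersection of two halfspaces. Sherstov [She13b] proved that separating it from its complement can require degree $\Omega(n)$, and that degree $\Omega(\log n)$ is required for two majorities [She13a]. Bun and Juvekar [BJ26] recently showed that intersections of two halfspaces in dimension $d$ require $2^{\Omega(d)}$ features of any kind.

These results do not answer our question, because a committee need not separate a class from its complement. The three classes
$$\{h_1>0,\ h_2>0\},\qquad\{h_1>0,\ h_2<0\},\qquad\{h_1<0\}$$
have a 1-DC for all affine forms $h_1,h_2$, however hard the first class is. In the other direction, our three-class bounds imply the three bounds just quoted. Each of our classes is an intersection of two halfspaces, and functions separating the classes from their complements could serve as scores.

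Section §2 determines which fixed combinations of independent copies of a suitable halfspace have short committees. It deduces the bounds $\Omega(n)$ and $2^{\Omega(n)}$, which are optimal up to the hidden constants. Section §3 treats pairwise separators with votes in $\{-1,0,1\}$, the votes retained in [NG95] for applications. Section §4 replaces monomials by arbitrary features, and Section §5 discusses the limits of the results.

## 2 Definitions and theoretical results

We first average a committee into a vector of polynomials in a few variables. We then find magnitudes for these variables at which one term dominates all the others. Changing the signs of the variables can only keep or reverse this term, and this forces a rigid structure on the classes.

### 2.1 Notations

Write $[c]=\{1,\dots,c\}$. Logarithms are in base 2. A committee is a set of rules $(t_i,\vec v_i)$, where $t_i$ is a possibly empty conjunction of literals and $\vec v_i\in\mathbb R^c$. The *score* of class $j$ at $x$ is $\sum_i\vec v_i[j]\,t_i(x)$. The highest score wins, and ties are broken in a fixed order given by the default vector. The *length* of a committee is that of its longest monomial. The subscript in 1-DC$_{\{-1,0,1\}}$ means that votes lie in $\{-1,0,1\}$ and that no rule is repeated.

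A *sample* is a partial map $f:\{0,1\}^n\to[c]$. Let $\operatorname{len}(f)$ be the least length, and $\operatorname{size}(f)$ the least number of rules, of a committee consistent with $f$. Both minima allow real votes, and the second allows any length. Neither increases when variables are fixed.

Ties can be removed by adding small constants to the scores. Hence $\operatorname{len}(f)\le k$ if and only if there are polynomials $p_1,\dots,p_c$ of degree $\le k$ with
$$p_{f(x)}(x)>p_l(x)\quad\text{for all examples }x\text{ and all }l\ne f(x).\tag{1}$$

A *pattern* $F=(F_1,\dots,F_c)$ on $m$ signs is a family of $c\ge2$ disjoint nonempty subsets of $\{\pm1\}^m$. Let $h$ be an affine form in Boolean variables, with integer coefficients. The sample $F\circ h$ has $m$ disjoint blocks of variables. It gives class $j$ to $(x^1,\dots,x^m)$ when
$$(\operatorname{sgn}h(x^1),\dots,\operatorname{sgn}h(x^m))\in F_j,\qquad\text{where }\operatorname{sgn}0=+1.$$

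A set $I\subseteq[m]$ *splits* a set $J$ of classes if the parity $\prod_{i\in I}\sigma_i$ is constant on each $F_j$, $j\in J$, and takes both values on their union. Let $a(F)$ be the least integer such that every $J$ with $|J|\ge2$ is split by some $I$ with $|I|\le a(F)$. If some such $J$ cannot be split, put $a(F)=\infty$.

Throughout, $B=26m$. For a real vector $v$, put $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$. This is a norm on vectors modulo constant vectors.

### 2.2 A short committee yields splitting parities

The first lemma adapts the maximal-term method of Wiman and Valiron (see Hayman [Hay74]).

**Lemma 1** *Let $Q(s)=\sum_\beta v_\beta s^\beta$ be a nonzero polynomial in $m$ variables with coefficients in a normed space. There are an exponent $\alpha$ with $v_\alpha\neq0$ and a number $\rho\ge\max_\beta\|v_\beta\|$ with the following property. Put $v=v_\alpha/\|v_\alpha\|$ and $s^\sigma=(\sigma_iB^{2\alpha_i})_{i\le m}$. Then*
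$$\|Q(s^\sigma)/\rho-\sigma^\alpha v\|\le1/10\qquad\text{for all }\sigma\in\{\pm1\}^m.$$

**Proof** Choose $\alpha$ maximizing $\|v_\alpha\|B^{\langle\alpha,\alpha\rangle}$, and put $\rho=\|v_\alpha\|B^{2\langle\alpha,\alpha\rangle}$. Then $\rho\ge\|v_\beta\|$ for every $\beta$. At $s^\sigma$, the term of exponent $\alpha$ equals $\rho\sigma^\alpha v$. The term of exponent $\beta$ has norm
$$\|v_\beta\|B^{2\langle\alpha,\beta\rangle}\le\|v_\alpha\|B^{\langle\alpha,\alpha\rangle-\langle\beta,\beta\rangle+2\langle\alpha,\beta\rangle}=\rho B^{-\langle\beta-\alpha,\beta-\alpha\rangle}.$$
The sum of these norms over $\beta\ne\alpha$, divided by $\rho$, is at most
$$\Big(\sum_{t\in\mathbb Z}B^{-t^2}\Big)^m-1\le\Big(1+\frac2{B-1}\Big)^m-1\le e^{2/25}-1<\frac1{10}.\qquad\square$$

**Lemma 2** *Let $v\in\mathbb R^J$ and $\alpha\in\mathbb N^m$. Suppose that for every $j\in J$ and $\sigma\in F_j$, some $u\in\mathbb R^J$ satisfies $u_j=\max_lu_l$ and $\operatorname{osc}(u-\sigma^\alpha v)<\operatorname{osc}(v)/2$. Then $\{i:\alpha_i\text{ is odd}\}$ splits $J$.*

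**Proof** Let $\mu=(\max v+\min v)/2$, and take $j\in J$ and $\sigma\in F_j$. If $\sigma^\alpha=1$, then for every $l\in J$,
$$v_l-v_j\le(u-v)_j-(u-v)_l<\operatorname{osc}(v)/2,$$
so $v_j>\mu$. If $\sigma^\alpha=-1$, the same argument gives $v_j<\mu$. Thus $j$ determines $\sigma^\alpha$. The classes at which $v$ is largest and smallest give opposite values. □

Call $h$ *$(W,K)$-regular* if there are distributions $\mu_s$ on $\{h=s\}$, for the integers $|s|\le W$, with the following property: for every polynomial $p$ of degree $k\le K$, the expectation $\mathbb E_{\mu_s}p$ is a polynomial in $s$ of degree $\le k$.

**Lemma 3** *Let $h$ be $(W,K)$-regular and let $k=\operatorname{len}(F\circ h)$. If $k\le K$ and $B^{2k}\le W$, then $a(F)\le k$.*

**Proof** Take $p_1,\dots,p_c$ as in (1), and let $Q_j(s)$ be the expectation of $p_j$ under $\mu_{s_1}\times\dots\times\mu_{s_m}$. Applying regularity to each monomial, block by block, shows that $Q_j$ is a polynomial of total degree $\le k$. If the $s_i$ are nonzero integers in $[-W,W]$ whose sign vector lies in $F_j$, then
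$$Q_j(s)>Q_l(s)\qquad\text{for all }l\ne j.\tag{2}$$

Let $|J|\ge2$. By (2), the polynomial $(Q_j)_{j\in J}$ is nonzero modulo constant vectors. Apply Lemma 1 to it, with the norm $\operatorname{osc}$. Since $\sum_i\alpha_i\le k$, the coordinates of each $s^\sigma$ are nonzero integers in $[-W,W]$. So (2) holds at $s^\sigma$ for $\sigma\in F_j$, and Lemma 2 splits $J$ with at most $k$ signs. □

To pass from length to size we use a random restriction, in the spirit of Krause and Pudlák [KP97]. For $b\ge1$, let $h^{[b]}$ be obtained from $h$ by replacing each variable with $\xi_1+\dots+\xi_{2b+1}-b$, using a new group of $2b+1$ variables each time.

**Lemma 4** *Let $k=\operatorname{len}(F\circ h)\ge1$ and $\lambda=\max\{3/2,\sqrt b/3\}$. Then $\operatorname{len}(F\circ h^{[b]})\ge k$ and $\operatorname{size}(F\circ h^{[b]})\ge\lambda^k$.*

**Proof** In each group, independently and uniformly, leave one variable free, set $b$ variables to 0 and set $b$ to 1. The sample becomes $F\circ h$, which proves the first claim.

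Consider a noncontradictory monomial with $g\ge1$ literals in some group. The probability that none of them is falsified is at most $(b+1)/(2b+1)\le2/3$. Since $\binom{2b}b\ge4^b/(2\sqrt b)$, the probability that none is falsified and one is free is at most
$$\frac g{2b+1}\cdot2^{1-g}\cdot2\sqrt b\le\frac1{\sqrt b}.$$
Let $Y=0$ if the monomial is falsified, and $Y=\lambda^t$ if it survives with $t$ free literals. Then $Y$ is a product of independent factors, one for each group that the monomial meets. Each factor has expectation at most $\min\{2\lambda/3,\ 2/3+\lambda/\sqrt b\}\le1$.

The monomial therefore survives with at least $k$ free literals with probability at most $\lambda^{-k}$. A consistent committee with fewer than $\lambda^k$ rules would have a restriction of length $<k$, which is impossible. □

### 2.3 Pairwise separable classes can require exponential committees

For a fixed pattern and a large enough number of variables, the next proposition leaves two possibilities. Either the least length is exactly $a(F)$, or it is linear in the number of variables.

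**Proposition 1** *There is a constant $\gamma>0$ such that, for every large enough $\nu$, some integer affine form $h$ in $6\nu$ variables has the following property. For every pattern $F$ on $m$ signs, with $k=\min\{a(F),\gamma\nu/\log(2m)\}$,*
$$k\le\operatorname{len}(F\circ h)\le a(F)\qquad\text{and}\qquad\operatorname{size}(F\circ h)\ge(3/2)^k.$$

**Proof** *Upper bound.* This holds for every $h$. Assume $a(F)<\infty$. We build scores for each set $J$ of classes by induction on $|J|$, a single class receiving score 0.

Let $I$ split $J$, with $|I|\le a(F)$, and let $J^+,J^-$ be the sets of classes on which the parity is $+1,-1$. The polynomial $g=\prod_{i\in I}(h(x^i)+\frac12)$ is positive on the examples of $J^+$ and negative on those of $J^-$. Add $\Lambda g$ to the scores built for $J^+$ and subtract it from those built for $J^-$. For large $\Lambda$, (1) holds within $J$. This is the device used in [NG95] for decision lists and in [DSS12] for trees.

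*Lower bounds.* We use the following theorem of Sherstov ([She13b], Theorem 4.3 in the arXiv version).

> There is a constant $\eta>0$ with the following property. Let $K=\lfloor\eta\nu\rfloor$ and $M=2^{K+1}$. There are $w_1,\dots,w_\nu\in\{0,\dots,M-1\}$ and, for every integer $s$, a distribution $\pi_s$ on $\{x\in\{0,1\}^\nu:\langle w,x\rangle\equiv s\bmod M\}$, such that $\mathbb E_{\pi_s}p$ is independent of $s$ for every polynomial $p$ of degree $\le K$.

Following the same paper, put $h_0(x,y)=\langle w,x\rangle-M(y_1+\dots+y_\nu)$. We check that $h_0$ is $(M-1,K)$-regular. For $|s|<M$, draw $x$ from $\pi_s$. Then $t=(\langle w,x\rangle-s)/M$ is an integer between 0 and $\nu$. Draw $y$ uniformly among the strings of weight $t$, so that $h_0(x,y)=s$.

The expectation of a product of $j$ distinct variables $y_i$ is $\binom tj/\binom\nu j$. Averaging over $y$ therefore turns a polynomial of degree $e\le K$ in $(x,y)$ into one of degree $\le e$ in $(x,s)$. Expand it in powers of $s$. The coefficients are polynomials in $x$ whose expectations do not depend on $s$, which proves regularity.

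By Lemma 3, the integer $k_0=\operatorname{len}(F\circ h_0)$ satisfies $k_0\ge a(F)$, or $k_0>K$, or $B^{2k_0}\ge M$. Since $\log B\le5\log(2m)$, each case gives $k_0\ge k$ with $\gamma=\eta/10$. Take $h=h_0^{[1]}$ and apply Lemma 4. □

**Proposition 2** *Fix $c\ge3$. For every large enough $n$, there is a sample $f$ on $\{0,1\}^n$ with $c$ classes such that:*

1. *the examples of any $c-1$ classes are consistent with a 1-DC;*
2. *$\operatorname{len}(f)=\Omega(n)$ and $\operatorname{size}(f)=2^{\Omega(n)}$.*

*There is also a function defined on the whole cube, with $2^c-c$ classes, that has both properties. The hidden constants depend on $c$.*

**Proof** Take $m=c$, with indices modulo $c$, and define
$$F_j=\{\sigma:\ \sigma_{j+1}=+1,\ \ \sigma_i=-1\text{ for }i\notin\{j,j+1\}\}.$$
These are disjoint edges of the cube, and $\sigma_j$ is free on $F_j$. For $c=3$ they are $(*,+,-)$, $(-,*,+)$ and $(+,-,*)$. To obtain a total function, make each of the other $2^c-2c$ sign vectors a class of its own.

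A parity involving $\sigma_j$ is not constant on $F_j$. So the set of the $c$ edges cannot be split, and $a(F)=\infty$. Proposition 1 gives property 2, with $\nu=\lfloor n/(6c)\rfloor$ and the remaining variables unused.

Now let $J$ be a set of at least two classes that misses one of the edges. We show that a single sign splits it.

- If $J$ contains no edge, take a sign on which two of its points differ.
- If $F_j$ is its only edge, any other point of $J$ differs from $F_j$ in a sign other than $\sigma_j$. Take that sign.
- If it contains at least two edges, choose $j$ such that it contains $F_j$ but not $F_{j+1}$. Then $\sigma_{j+1}$ is constant on every class of $J$. It equals $+1$ on $F_j$ and $-1$ on the other edges of $J$.

Thus any $c-1$ classes form a pattern with $a=1$, and Proposition 1 gives property 1. □

*Remark:* every sample has a consistent committee of length $n$ with at most $2^n$ rules. Only the constants in property 2 can be improved.

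## 3 Separating pairs by DC$_{\{-1,0,1\}}$

The form $h$ above has exponentially large coefficients. Suppose now that each pair of classes is separated by a 1-DC$_{\{-1,0,1\}}$ with at most $2W$ rules, where $W\ge2$. On the sample, each class is then an intersection of $c-1$ halfspaces of total integer weight $O(W)$.

Klivans *et al.* [KOS04] showed that such an intersection is the sign of a polynomial of degree $O(c\log c\log W)$, and also of one of degree $O(\sqrt W\log c)$. Using these polynomials as scores gives
$$\operatorname{len}(f)=O\big(\min\{c\log c\log W,\ \sqrt W\log c\}\big).\tag{3}$$
This construction never uses the freedom to compare two scores of the same sign. We show that it is nevertheless nearly optimal.

Let $h_W=x_1+\dots+x_W-x_{W+1}-\dots-x_{2W}$, the form used in [NG95] to separate committees from decision lists. It is $(W,K)$-regular for every $K$, by the symmetrization of Minsky and Papert [MP69]: complement the last $W$ variables, and draw a uniform string of weight $W+s$. Moreover $h_W^{[b]}=h_{(2b+1)W}$, and $h_W$ restricts to $h_{W'}$ for every $W'\le W$.

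The *tournament pattern* $T_c$ has one sign $\sigma_{ij}=-\sigma_{ji}$ for each pair of classes. Class $i$ is defined by $\sigma_{ij}=+1$ for all $j\ne i$. Thus the class of an example of $T_c\circ h_W$ is the Condorcet winner of $\binom c2$ majority votes. Each pair of classes is separated by a 1-DC$_{\{-1,0,1\}}$ with $2W$ rules.

### 3.1 Three classes

**Proposition 3** *$\operatorname{len}(T_3\circ h_W)=\Theta(\log W)$ and $\operatorname{size}(T_3\circ h_W)=W^{\Theta(\log W)}$.*

**Proof** There are $6W$ variables, so both upper bounds follow from (3). Each sign of $T_3$ is free on one class, so $a(T_3)=\infty$. By Lemma 3, the least length $k$ satisfies $78^{2k}>W$. For the size, apply Lemma 4 to $h_{W'}$, with $W'=\lfloor\sqrt W\rfloor$ and $b=\lfloor(\sqrt W-1)/2\rfloor$. □

### 3.2 Many classes

Lemma 3 cannot give more than $\log W$, so we need another argument. It uses a standard consequence of Markov's inequality for polynomials, following Ehlich and Zeller [EZ64].

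**Lemma 5** *Let $k\ge1$ and $L=200k^2$. If a univariate polynomial $q$ of degree $\le k$ satisfies $|q|\le A$ on $\{0,1,\dots,L\}$, then $|q(t)-q(0)|\le A/40$ for $|t|\le1$.*

**Proof** Let $A'=\max_{[0,L]}|q|$. Markov's inequality gives $|q'|\le2k^2A'/L=A'/100$ on $[0,L]$. So $A'\le A+A'/200$, and $A'\le2A$. Iterating the inequality gives $|q^{(j)}(0)|\le100^{-j}A'$. By Taylor's formula, $|q(t)-q(0)|\le2A(e^{1/100}-1)\le A/40$. □

**Proposition 4** *If $k\ge1$, $c\ge14k+3$ and $W>400k^2$, then $\operatorname{len}(T_c\circ h_W)>k$. Consequently, for $c\ge3$,*
$$\operatorname{len}(T_c\circ h_W)=\Omega(\min\{c,\sqrt W\}),\qquad\operatorname{size}(T_c\circ h_W)=2^{\Omega(\min\{c,\sqrt W\})}.$$

**Proof** The size bound follows from the length bound for $\lfloor W/3\rfloor$ and Lemma 4 with $b=1$. Suppose then that the length is at most $k$.

Averaging as in Lemma 3 gives polynomials $Q_1,\dots,Q_c$ of degree $\le k$ in the entries of an antisymmetric matrix $z$. If these entries are integers in $[-W,W]$ and $z_{il}\ge1$ for all $l\ne i$, then $Q_i(z)$ exceeds all the other $Q_l(z)$. Substitute
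$$z_{ab}=u_a-u_b+e_{ab},$$
where $u\in\mathbb Z^c$ and $e$ is an antisymmetric integer matrix. The $Q_i$ have degree $\le k$ in the *configuration* $(u,e)$.

Let $L=200k^2$. Call a configuration *$\{i,j\}$-admissible* if:

- $u_i=u_j=1$ and $e_{ij}\in\{-1,0,1\}$;
- $-L\le u_l\le0$, $e_{il}\ge0$ and $e_{jl}\ge0$ for all $l\notin\{i,j\}$;
- $|e_{ab}|\le L$ for all $a,b$.

Its *cost* is the number of its nonzero entries other than $u_i,u_j,e_{ij}$, where $e_{ab}$ and $e_{ba}$ count as one entry. In such a configuration $|z_{ab}|\le2L+1\le W$, and both $i$ and $j$ beat every other class. So $Q_i-Q_j$ is positive if $e_{ij}=1$, and negative if $e_{ij}=-1$.

Among all pairs and all their admissible configurations, choose $\{i,j\}$ and $\omega$ maximizing $2^{-\text{cost}}|Q_i-Q_j|$. Write $q=Q_i-Q_j$ and $\Delta=|q(\omega)|>0$, and let $\kappa$ be the cost of $\omega$. Every $\{a,b\}$-admissible configuration of cost $\kappa'$ then satisfies
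$$|Q_a-Q_b|\le2^{\kappa'-\kappa}\Delta.\tag{4}$$

*Step 1: some class is untouched.* Keep each of the $\kappa$ counted entries of $\omega$ independently with probability $\theta$, and set it to zero otherwise. The result is admissible. The expectation $g(\theta)$ of $q$ is a polynomial of degree $\le k$, and $|g(1)|=\Delta$. By (4),
$$|g(\theta)|\le\Big(\frac{1+\theta}2\Big)^\kappa\Delta\le(3/4)^\kappa\Delta\qquad\text{for }0\le\theta\le\tfrac12.$$
The extremal property of Chebyshev polynomials gives $|g(1)|\le(3+\sqrt8)^k\max_{[0,1/2]}|g|$. Hence $(4/3)^\kappa\le6^k$, and $\kappa\le7k$.

The counted entries involve at most $14k$ classes. So there is a class $l\notin\{i,j\}$ with $u_l=0$ and $e_{la}=0$ for all $a$.

*Step 2: $q$ depends strongly on $e_{ij}$.* For $t\in\{-1,0,1\}$, let $\omega_t$ be $\omega$ with $e_{ij}=t$, and let $\omega'_t$ be $\omega_t$ with $u_l=1$. We have $q(\omega_{-1})<0<q(\omega_1)$, and one of the three values $q(\omega_t)$ is $\pm\Delta$. So two of these values differ by at least $\Delta$.

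Letting $-u_l$ range over $\{0,\dots,L\}$ in $\omega_t$ gives admissible configurations of cost $\le\kappa+1$, on which $|q|\le2\Delta$. By Lemma 5, $|q(\omega'_t)-q(\omega_t)|\le\Delta/20$. Thus two of the values $q(\omega'_t)$ differ by at least $9\Delta/10$.

*Step 3: $q$ depends weakly on $e_{ij}$.* Starting from $\omega'_0$, let $-u_j$ and $e_{ij}$ range over $\{0,\dots,L\}$. These configurations are $\{i,l\}$-admissible and have cost $\le\kappa+2$. By (4), they satisfy $|Q_i-Q_l|\le4\Delta$.

Lemma 5 in the variable $-u_j$ shows that $|Q_i-Q_l|\le5\Delta$ when $u_j=1$ and $e_{ij}\in\{0,\dots,L\}$. Lemma 5 in the variable $e_{ij}$ then gives
$$|(Q_i-Q_l)(\omega'_t)-(Q_i-Q_l)(\omega'_0)|\le\Delta/8.$$
Exchanging $i$ and $j$ gives the same bound for $Q_j-Q_l$. Since $q=(Q_i-Q_l)-(Q_j-Q_l)$, any two of the values $q(\omega'_t)$ differ by at most $\Delta/2$. This contradicts Step 2. □

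*Remark:* with $W=c^2$ there are $n=\Theta(c^4)$ variables. Pairwise separators with unit votes can therefore force $2^{\Omega(n^{1/4})}$ rules, with $\Theta(n^{1/4})$ classes.

## 4 Replacing monomials by arbitrary features

One may hope to avoid these bounds by letting other functions vote. Say that a map $\varphi:X\to\mathbb R^D$ *serves* a sample on $X$ if some scores of the form $\langle w_j,\varphi(x)\rangle$ are consistent with it. We ask for one map serving a whole family of samples.

Let $G_N$ be the set of midpoints of the $N$ equal subintervals of $[-1,1]$. Given a pattern $F$ and $y=(y^1,\dots,y^m)\in(\mathbb R^d)^m$, let $f_y$ be the sample on $(G_N^d)^m$ that gives class $j$ to $x$ when $(\operatorname{sgn}\langle x^i,y^i\rangle)_{i\le m}\in F_j$.

**Proposition 5** *Fix a pattern $F$ with $a(F)=\infty$. There is an integer $C$ such that, for $N=2^{Cd}$ and large $d$, every map $\varphi:(G_N^d)^m\to\mathbb R^D$ serving all the samples $f_y$ has $D=2^{\Omega(d)}$. The constants depend on $F$.*

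For the two-class pattern AND, this is the theorem of Bun and Juvekar [BJ26]. We follow their plan: apply Forster's normalization, average over prescribed inner products, and study a Taylor polynomial. The additions are Lemmas 1 and 2, and an extra score $P_0$ which handles the points that belong to no class.

**Proof** Keep only a set of at least two classes that cannot be split, and call it $[c]$. Write $X=(G_N^d)^m$.

*Step 1: normalization.* One more feature, a constant, removes ties. We may assume $D\le|X|$, since otherwise we are done. There are finitely many samples $f_y$, and we fix vectors $w_j(y)$ for each. A small perturbation of $\varphi$ keeps all the strict inequalities and makes any $D$ of its values linearly independent.

Under this condition, Forster's theorem [For02] provides an invertible matrix $A$ such that the unit vectors $A\varphi(x)/\|A\varphi(x)\|_2$ have second moment matrix $I/D$, for uniform $x\in X$. Replace $\varphi$ by these vectors and transform the $w_j$ accordingly. After a translation and a scaling, $\sum_jw_j(y)=0$ and $\sum_j\|w_j(y)\|_2^2=1$. If $f_y$ is empty, choose any such vectors.

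Let $x,y$ be independent and uniform in $[-1,1]^{md}$, and let $\bar x$ be the point of $X$ nearest to $x$. Put
$$P_j=\langle w_j(y),\varphi(\bar x)\rangle\quad(1\le j\le c),\qquad P_0=\frac1{2c}\sum_{j=1}^cP_j^2.$$
Then $|P_j|\le1$, $P_1+\dots+P_c=0$ and $\mathbb EP_0=1/(2cD)$. Moreover,
$$f_y(\bar x)=j\quad\Longrightarrow\quad P_j\ge P_l\ \text{ for all }0\le l\le c.\tag{5}$$
For $l=0$, this holds because $\sum_{l\ge1}P_l^2\le\sum_{l\ge1}|P_l|\le2cP_j$.

*Step 2: averaging.* Each $P_j$ is the inner product of a vector depending on $x$ and a vector depending on $y$, both of norm $\le1$. For $P_0$, these vectors are $\varphi\otimes\varphi$ and $\frac1{2c}\sum_jw_j\otimes w_j$.

By Plancherel's theorem, the operator with kernel $e^{\mathrm i\tau st}$ on $L^2([-1,1],dt/2)$ has norm at most $\min\{1,\sqrt{\pi/(2|\tau|)}\}$. Let $Z=(\langle x^i,y^i\rangle)_{i\le m}$. Taking tensor products and applying the Cauchy–Schwarz inequality gives, for $\tau\in\mathbb R^m$,
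$$\big|\mathbb E[P_je^{\mathrm i\langle\tau,Z\rangle}]\big|\le\prod_{i=1}^m\min\{1,(2/|\tau_i|)^{d/2}\}.$$
For $0\le t\le d/2-2$, we have $\frac1{2\pi}\int_{\mathbb R}|\tau|^t\min\{1,(2/|\tau|)^{d/2}\}\,d\tau\le2^{t+1}$.

By Fourier inversion, the signed measure $S\mapsto\mathbb E[P_j\mathbf 1_{Z\in S}]$ therefore has a density $Q_j$ whose partial derivatives of order $t\le d/2-2$ are continuous and bounded by $2^{m+t}$. At a point $z$, its Taylor polynomial at 0 of degree $t-1$ has error at most
$$2^m(2\|z\|_1)^t/t!.\tag{6}$$

*Step 3: the first Taylor coefficients of $Q_0$ are small.* Let $r=\lfloor d/10\rfloor$ and $\delta=B^{-16r}$. Choose $C$ so that $d\,2^{-Cd}<\delta/2$ for all $d$. Suppose that some Taylor coefficient of $Q_0$ of order $<r$ exceeds $r^{-2r}$ in absolute value.

Let $T$ be the Taylor polynomial of degree $4r$ of $Q=(Q_0,\dots,Q_c)$. Apply Lemma 1 to $s\mapsto T(\delta s)$, with the maximum norm. It gives $\alpha$, a vector $v$ with $\|v\|_\infty=1$, and $\rho\ge r^{-2r}B^{-16r^2}$.

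The points $z^\sigma=\delta s^\sigma$ satisfy $\delta\le|z_i^\sigma|\le B^{-8r}$. By (6) with $t=4r+1$, the error of $T$ at these points is at most $2^{O(r)}B^{-32r^2}=o(\rho)$. So for large $d$,
$$\|Q(z^\sigma)/\rho-\sigma^\alpha v\|_\infty\le1/8\qquad\text{for all }\sigma.\tag{7}$$

Rounding $x$ to $\bar x$ changes each inner product by less than $\delta/2$. Hence, if $\sigma\in F_j$ and $Z$ is close enough to $z^\sigma$, then $f_y(\bar x)=j$. By (5) and continuity, $Q_j(z^\sigma)\ge Q_l(z^\sigma)$ for all $0\le l\le c$. Also $Q_0\ge0$.

We claim that $\max_{l\ge1}|v_l|\ge3/4$. This is clear unless $|v_0|=1$. In that case, (7) gives $Q_j(z^\sigma)\ge Q_0(z^\sigma)\ge7\rho/8$ for $\sigma\in F_j$, and then $|v_j|\ge3/4$.

Since $Q_1+\dots+Q_c=0$, we have $v_1+\dots+v_c=0$, and so $\operatorname{osc}(v_1,\dots,v_c)\ge3/4$. The error in (7) has oscillation at most $1/4<3/8$. Lemma 2 now splits $[c]$, a contradiction.

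*Step 4: conclusion.* On the box $\|z\|_\infty\le r/(12m)$, Step 3 and (6) with $t=r$ give
$$Q_0(z)\le r^{-r}+2^m(e/6)^r.$$
The box has volume at most $r^m$. Each $Z_i$ is a sum of $d$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, $Z$ leaves the box with probability $2^{-\Omega(d)}$. Since $P_0\le1$, we obtain $1/(2cD)=\mathbb EP_0\le2^{-\Omega(d)}$. □

*Remark:* for $F=T_3$, every $f_y$ consists of three pairwise linearly separable classes in dimension $3d$. Writing the coordinates in binary keeps the separators affine and uses $n=O(d^2)$ Boolean variables. So a map serving all pairwise separable three-class samples on $\{0,1\}^n$ needs $2^{\Omega(\sqrt n)}$ features.

## 5 Discussion

Nock and Gascuel showed that adding votes can simulate the ordering of the rules in a decision list. For fixed combinations of independent copies of the halfspace of Proposition 1, this idea already gives the shortest committees. A committee of sublinear length exists only when the classes can be split recursively by parities of the tests. Giving each split a dominating weight then achieves the least possible length. When no such splitting exists, requiring one score per class can turn three linear separators into exponentially many rules.

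Our bounds concern exact consistency, and say nothing about committees that may misclassify a fixed fraction of the examples. Two further questions remain. We do not know whether length $\Omega(n)$ can be forced by three pairwise separable classes that partition the whole cube, since our partition has five. For arbitrary features on the Boolean cube, a gap remains between our bound $2^{\Omega(\sqrt n)}$ and the trivial bound $2^n$.
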